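# Adaptive warped estimators for arbitrary scalar diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the estimation of the drift $b$ of a scalar diffusion from one path observed on $[0,T]$. The process may be ergodic, null recurrent or transient, and the drift need only be locally bounded and non-explosive. We warp the state space by the occupation measure of the path, and show that the warped noise obeys Gaussian deviation bounds with universal constants. Three results are obtained for the loss $\int_0^T(\hat b-b)^2(X_t)dt$. First, warped kernel and piecewise polynomial estimators satisfy nonasymptotic oracle inequalities for every drift, without logarithmic factors. Next, the minimax risk over a ball of functions of bounded $p$-variation has the same order around every drift, and is attained adaptively. Last, least squares in any linear model of dimension $D$ has stochastic error $O(D)$ on average over the horizon, and at every horizon for a stationary process. This rests on a Hardy-type inequality for finite-dimensional function spaces.

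**Keywords:** Adaptive estimator. Drift estimation. Local time. Ray–Knight theorem. Self-normalized martingale. Warped kernel.

**AMS Subject Classification 2020:** 62G05; 62M05; 60J55.

## 1. Introduction

Let $A$ be an open interval, $W$ a Brownian motion, and $X$ a solution of
$$dX_t=b(X_t)\,dt+dW_t,\qquad X_0=x_0\in A. \tag{1}$$
One path is observed on $[0,T]$, and the aim is to recover $b$. Our only assumption is the following.

(H) The drift $b$ is Borel and locally bounded on $A$, and $X$ does not leave $A$ in finite time.

A known positive $C^1$ diffusion coefficient reduces to (1) by a change of variable. Since the data carry no information where the path does not go, errors are measured by
$$\|f\|_T^2=\int_0^Tf^2(X_t)\,dt .$$
This loss is not normalized: the usual rate $T^{-2\beta/(2\beta+1)}$ corresponds to a loss of order $T^{1/(2\beta+1)}$.

Existing global results depend on the long-time behaviour of $X$. Ergodic diffusions are studied by Dalalyan (2005), Comte et al. (2007) and Aeckerle-Willems and Strauch (2018). Löcherbach et al. (2011) remove stationarity and exponential mixing, but keep positive recurrence. Asymptotic equivalence with white noise models is proved by Dalalyan and Reiß (2006) in the ergodic case, and by Delattre and Hoffmann (2002) for compactly supported drifts. Without recurrence assumptions, martingale methods give pointwise bounds with logarithmic factors (Spokoiny 2000, Delattre and Gaïffas 2011). For least squares, they give bounds involving the log-determinant of a regularized Gram matrix (de la Peña et al. 2009, Abbasi-Yadkori et al. 2011). We know of no optimal global bound that holds uniformly under (H).

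In regression, dependence on the design can be removed by warping it with its distribution function (Yang 1981, Stute 1984, Kerkyacharian and Picard 2004). Chagny (2015) applies this device to four models with independent observations, and proves an oracle inequality when the warping function is known. Marie and Rosier (2024) use it for independent copies of a diffusion.

Our starting point is Chagny's hazard rate example. There, the empirical warping function is the cumulated time at risk, which is the natural clock of the noise martingale. Its counterpart for (1) is the time spent below $x$. This clock depends on the whole path, so sorting the increments of $W$ by the value of $X$ destroys their martingale structure in time. The Ray–Knight theorem restores such a structure in space, at inverse local times. We show that one can pass from these times to ordinary horizons at a cost that does not depend on $b$.

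The probabilistic background is classical. Time-changing local time by the occupation measure is due to Jeulin (1985). For $b=0$, Assaf et al. (2015) identify the law of the sorted increments. Decomposing an exponential time along inverse local times goes back to Biane and Yor (1988). Comets et al. (2014) use a discrete Ray–Knight representation for inference on random walks in random environment. Our contribution is the uniformity in the drift, and the statistical bounds that result from it.

Section 2 describes the warped data and their noise. Section 3 contains the oracle inequalities and the minimax risk around an arbitrary drift. Section 4 treats general linear models, and Section 5 gives examples. All proofs are in Section 6.

The letters $c,C$ denote positive *numerical* constants, which may change from line to line. They never depend on $A$, $b$, $x_0$ or $T$.

## 2. Estimation method

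### 2.1. Warping a path

Let $L_t^x$ be the jointly continuous occupation density of $X$, and set
$$\Phi_t(x)=\int_0^t\mathbf 1_{X_r\le x}\,dr .$$
This function is an increasing homeomorphism from the range of $(X_r)_{r\le t}$ onto $[0,t]$. Tanaka's formula reads
$$\int_0^t\mathbf 1_{X_r\le x}\,dX_r=\tfrac12L_t^x+X_t\wedge x-x_0\wedge x .$$
Let $Z_t(u)$ be the right-hand side at $x=\Phi_t^{-1}(u)$. It is a continuous function of $u\in[0,t]$, computed from the data. The same formula provides a jointly continuous version of $M_t(x)=\int_0^t\mathbf 1_{X_r\le x}dW_r$. By (1),
$$Z_t(u)=\int_0^ug_t(v)\,dv+\xi_t(u),\qquad g_t=b\circ\Phi_t^{-1},\quad \xi_t=M_t\circ\Phi_t^{-1}. \tag{2}$$

We write $Z,g,\xi$ when $t=T$, and $\|\cdot\|$ for the Lebesgue $L^2$-norm. An estimator $\hat g$ of $g$ yields $\hat b=\hat g\circ\Phi_T$, and
$$\|\hat b-b\|_T^2=\int_0^T(\hat g-g)^2(u)\,du. \tag{3}$$

### 2.2. The warped noise

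Centre $\xi_t$ at the final position. With $u_0=\Phi_t(X_t)$, put
$$\xi_t^\circ(v)=\xi_t(u_0+v)-\xi_t(u_0),\qquad -u_0\le v\le t-u_0 .$$
Let $B$ denote a two-sided Brownian motion.

**Theorem 1.** *Assume (H), and let $\zeta$ be an independent exponential time with arbitrary mean. Let $E$ be a Borel set of continuous functions defined on compact intervals containing $0$. Suppose that, outside an event of probability at most $p\in(0,1]$, no restriction of $B$ belongs to $E$. Then*
$$\mathbb P(\xi_\zeta^\circ\in E)\le 6p\log^2(e/p).$$

At a deterministic horizon, we deduce a Gaussian concentration inequality. Its only extra term is the logarithm $k$ of the resolution.

**Theorem 2.** *Assume (H). Let $k\ge1$, and let $\mathcal N$ be a seminorm on $C[0,T]$ such that $\mathcal N(\omega)\le e^kT^{-1/2}\|\omega\|_\infty$ for all $\omega$, and $\mathcal N(\omega)\le\|\omega'\|$ for absolutely continuous $\omega$. Then, for all $x\ge0$,*
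$$\mathbb P\Big(\mathcal N(\xi)>\mathbb E\,\mathcal N(B)+C\sqrt{k+x}\Big)\le e^{-x}.$$

For instance, $\sup_y|M_T(y)|\le C\sqrt{T(1+x)}$ with probability at least $1-e^{-x}$. This is a drift-free counterpart of the Dvoretzky–Kiefer–Wolfowitz inequality.

## 3. Adaptive estimation

### 3.1. Data-driven smoothing

Integrals against $dZ$ are defined by integration by parts, and $g$ is extended by zero outside $[0,T]$.

*Kernel estimator.* Let $K$ be a compactly supported $C^1$ function with integral one. Set $K_h=K(\cdot/h)/h$ and $\mathcal H=\{T/j:j\ge1\}$. For $u\in\mathbb R$, define
$$\hat g_h(u)=\int_0^TK_h(u-v)\,dZ(v),\qquad \operatorname{pen}(h)=4(1+\|K\|_1)^2\|K\|^2\,\frac Th .$$
The bandwidth is chosen by the rule of Goldenshluger and Lepski (2011):
$$\Delta(h)=\sup_{h'\in\mathcal H}\big\{\|K_{h'}\star\hat g_h-\hat g_{h'}\|^2-\operatorname{pen}(h')\big\}_+,\qquad \hat h=\arg\min_{h\in\mathcal H}\{\Delta(h)+\operatorname{pen}(h)\}.$$
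We set $\hat b=\hat g_{\hat h}\circ\Phi_T$.

*Piecewise polynomial estimator.* Warping can make $g$ very inhomogeneous, so we also use a variable resolution, as in Donoho (1997). Fix a degree $r\ge0$. For a finite partition $m$ of $[0,T]$ obtained by successive bisections, let $\mathcal S_m$ be the space of piecewise polynomials of degree at most $r$ on $m$. Its dimension is $D_m=(r+1)|m|$. Let $(\tilde m,\tilde g)$ minimize
$$\|f\|^2-2\int_0^Tf\,dZ+\kappa D_m$$
over all $m$ and all $f\in\mathcal S_m$. Here $\kappa$ is a numerical constant, fixed in Section 6.5. We set $\tilde b=\tilde g\circ\Phi_T$.

### 3.2. Results

**Theorem 3.** *Assume (H). For all $T>0$ and $x\ge0$, each of the following inequalities holds with probability at least $1-e^{-x}$:*
$$\|\hat b-b\|_T^2\le C_K\Big(\min_{h\in\mathcal H}\Big\{\|g-K_h\star g\|^2+\frac Th\Big\}+x\Big), \tag{4}$$
$$\|\tilde b-b\|_T^2\le\min_m\Big\{3\inf_{f\in\mathcal S_m}\|g-f\|^2+4\kappa D_m\Big\}+2\kappa x. \tag{5}$$
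*The constant $C_K$ depends only on $K$.*

The oracles in (4) and (5) know both $b$ and the realized path.

For $0<\beta\le1$, let $\mathcal V_\beta(V)$ be the set of functions $f$ on $A$ such that
$$\sum_i|f(y_{i+1})-f(y_i)|^{1/\beta}\le V^{1/\beta}\quad\text{for all } y_1<y_2<\cdots .$$
For $\beta=1$ this is a total variation ball. A function supported in $[0,1]$ and $\beta$-Hölder with constant $V$ belongs to $\mathcal V_\beta(V)$. Members of this class are bounded, so adding one to a drift preserves (H), by Girsanov's theorem.

**Theorem 4.** *Let $b_0$ be any drift satisfying (H). For all $x_0\in A$, $0<\beta\le1$ and $V^2T\ge1$,*
$$c\,(V^2T)^{\frac1{2\beta+1}}\le\inf_{\check b}\ \sup_{b-b_0\in\mathcal V_\beta(V)}\mathbb E_b\|\check b-b\|_T^2\le C\,(V^2T)^{\frac1{2\beta+1}},$$
*where the infimum is over all estimators. The upper bound is attained by an estimator that uses neither $\beta$ nor $V$.*

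Thus, for these classes, no scalar diffusion is easier or harder than another, up to numerical constants. This holds before any mixing has occurred, and when no mixing ever occurs.

## 4. The general case of a linear model

The preceding estimators smooth on the warped axis. We now consider a model specified on the original axis, such as splines, Hermite functions or a parametric family.

Let $\mathcal S$ be any space of locally bounded Borel functions on $A$, with dimension $D\ge1$. Let $\hat b_{\mathcal S,t}$ minimize $\|f\|_t^2-2\int_0^tf(X)dX$ over $\mathcal S$, and set
$$\chi_t^2=\sup_{f\in\mathcal S}\Big\{2\int_0^tf(X_r)\,dW_r-\|f\|_t^2\Big\}.$$
When $\chi_t^2$ is finite, the minimizer exists, and Pythagoras' theorem gives
$$\|\hat b_{\mathcal S,t}-b\|_t^2=\inf_{f\in\mathcal S}\|f-b\|_t^2+\chi_t^2 . \tag{6}$$
If $b\in\mathcal S$, then $\chi_t^2$ is twice the log-likelihood ratio statistic.

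**Theorem 5.** *Assume (H). The initial value may be random and independent of $W$.*

*(i) For every $T>0$,*
$$\frac1T\int_0^T\mathbb E\,\chi_t^2\,dt\le CD .$$

*(ii) If $\nu$ is a finite measure such that $\mathbb P(X_t\in\cdot)\le\nu$ for all $t\in[T/2,T]$, then $\mathbb E\,\chi_T^2\le C\nu(A)D$. In particular, $\mathbb E\,\chi_T^2\le CD$ for every stationary diffusion and every $T$.*

No regularization, mixing rate or condition on the Gram matrix is needed. We do not know whether the factor $\nu(A)$ can be removed from (ii).

The martingale property in time cannot give this result. Indeed, take the single predictable regressor $\mathbf 1_{t\le\sigma}$, where $\sigma$ is the first time after $\varepsilon$ at which $W_t^2\ge Mt$. By the law of the iterated logarithm, $\mathbb P(\sigma\le T/2)\to1$ as $\varepsilon\to0$. On this event the corresponding statistic is at least $M$ throughout $[T/2,T]$, and $M$ is arbitrary.

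For a diffusion, the difficulty lies near the extremes of the path, where local time vanishes. It is resolved by the following inequality. Here and below, $0/0=0$.

**Proposition 6.** *Let $\mathcal S\subset L^2(0,a)$ be a space of dimension at most $D$, and set*
$$R(z)=\sup_{f\in\mathcal S}\frac{\big(\int_0^zf(x)dx\big)^2}{\int_0^z(z-x)f^2(x)dx}.$$
*Then $\int_0^aR^2(z)\,dz\le16D^2a$.*

No bound holds at a fixed $z$, even when $D=1$.

## 5. Illustration

**Example 1 (three regimes).** The drift $b(x)=-ax/(1+x^2)$ is positive recurrent for $a>1/2$, null recurrent for $|a|\le1/2$, and transient for $a<-1/2$. Its total variation is $2|a|$. With $r=0$, the risk of $\tilde b$ is at most $C(1+(a^2T)^{1/3})$ in all three cases, including at the two transitions.

**Example 2 (smooth warped drift).** Suppose that $b=\bar g\circ F$, where $F$ is a distribution function and $\bar g$ is Hölder of order $\beta\in[1,r+1]$ on $[0,1]$. Then $|g(u)-\bar g(u/T)|\le\operatorname{Lip}(\bar g)\|F-\Phi_T/T\|_\infty$. By (5), the risk of $\tilde b$ is at most of order
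$$T^{1/(2\beta+1)}+T\,\mathbb E\|F-\Phi_T/T\|_\infty^2 .$$

**Example 3 (smooth drift).** Suppose that $b$ is Hölder of any order $\beta>0$ on a compact interval $J$. Apply Theorem 5 to piecewise polynomials supported in $J$, with $D$ of order $T^{1/(2\beta+1)}$. The risk on $J$ is $O(T^{1/(2\beta+1)})$ for every stationary diffusion. For every other diffusion, the same bound holds on average over the horizon.

## 6. Proofs

The classical facts (T1)–(T5) are stated in Section 6.11. For $y\in A$ and $\ell>0$, let $\tau_\ell^y=\inf\{t:L_t^y>\ell\}$. Let $T_y$ be the hitting time of $y$.

### 6.1. From inverse local times to an exponential time

**Lemma 7.** *Let $(E_t)_{t>0}$ be a jointly measurable family of events depending on $X$. Suppose that $\mathbb P(\tau<\infty,E_\tau)\le p\le1$ for every $\tau=\tau_\ell^y$. Then $\mathbb P(E_\zeta)\le6p\log^2(e/p)$ for every independent exponential time $\zeta$.*

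*Proof.* Let $\lambda$ be the rate of $\zeta$. By the strong Markov property,
$$w(y,\ell):=\mathbb E\,e^{-\lambda\tau_\ell^y}=\eta(y)e^{-\ell q(y)},\qquad \eta(y)=\mathbb P(T_y<\zeta),$$
for some $q(y)>0$. By (T1), $\pi(dy,d\ell)=\lambda w(y,\ell)\,dy\,d\ell$ is a probability measure whose first marginal is the law of $X_\zeta$. Under $\pi$, the variable $e^{-\ell q(y)}$ is uniform on $(0,1)$ and independent of $y$.

Let $F$ be the continuous distribution function of $X_\zeta$. A path that ends beyond $y$ has visited $y$. Hence $\eta(y)\ge F(y)\wedge(1-F(y))$, and this minimum is uniform on $(0,1/2)$ under $\pi$. Therefore, for $0\le\theta<1$,
$$\int w^{-\theta}d\pi\le\frac{2}{(1-\theta)^2}.$$
Using (T1) again,
$$\mathbb P(E_\zeta)=\lambda\iint\mathbb E\big[e^{-\lambda\tau_\ell^y}\mathbf 1_{E_{\tau_\ell^y}}\big]dy\,d\ell\le\int\min(1,p/w)\,d\pi\le\frac{2p^\theta}{(1-\theta)^2}.$$
Choose $1-\theta=1/\log(e/p)$, so that $p^\theta\le ep$. □

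### 6.2. Martingales in the space variable

Fix $\tau=\tau_\ell^y$. By reflection, we may assume that $y\le x_0$. Define the scale function by $s(y)=0$ and $s'(x)=\exp(-2\int_y^xb)$, and put $a=s(x_0)$. On an enlarged probability space,
$$s(X_t)=\widetilde B(\gamma_t),\qquad\gamma_t=\int_0^ts'(X_r)^2dr,$$
where $\widetilde B$ is a Brownian motion started at $a$. Let $\tau^*$ be its inverse local time at $0$, at level $\ell$. Since $s'(y)=1$, we have $\gamma_\tau=\tau^*$ on $\{\tau<\infty\}$.

For $z\ge0$, let $\Lambda_z^\pm$ be the local time of $\widetilde B$ at $\pm z$ and time $\tau^*$. By (T2),
$$N_z^+=\tfrac12(\Lambda_z^+-\ell)-z\wedge a,\qquad N_z^-=\tfrac12(\Lambda_z^--\ell)$$
are independent continuous martingales, with brackets $\int_0^z\Lambda^\pm$. Tanaka's formula gives
$$\int_0^{\tau^*}\mathbf 1_{(0,z]}(\widetilde B)\,d\widetilde B=N_z^+,\qquad\int_0^{\tau^*}\mathbf 1_{(-z,0]}(\widetilde B)\,d\widetilde B=-N_z^- .$$
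These identities extend linearly to step functions. They then extend to bounded compactly supported Borel functions by $L^2$ approximation, because the brackets of the errors tend to zero almost surely.

Let $f$ be bounded with compact support in $A$, and let $\tilde f=(f/s')\circ s^{-1}$, extended by zero. Undoing the time change, we obtain on $\{\tau<\infty\}$
$$\begin{aligned}\int_0^\tau f(X)\,dW&=\int_0^\infty\tilde f(z)\,dN_z^+-\int_0^\infty\tilde f(-z)\,dN_z^-,\\ \|f\|_\tau^2&=\int_0^\infty\tilde f^2(z)\Lambda_z^+dz+\int_0^\infty\tilde f^2(-z)\Lambda_z^-dz.\end{aligned} \tag{7}$$

### 6.3. Proof of Theorem 1

Apply (7) to $f=\mathbf 1_{(y,x]}$, for $x\ge y$. On $\{\tau<\infty\}$, the process $x\mapsto M_\tau(x)-M_\tau(y)$ coincides with a continuous local martingale driven by $N^+$, whose bracket is $\Phi_\tau(x)-\Phi_\tau(y)$. The same holds to the left of $y$, with the independent martingale $N^-$.

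The Dambis–Dubins–Schwarz theorem therefore gives a two-sided Brownian motion $B$ such that, on $\{\tau<\infty\}$,
$$M_\tau(x)-M_\tau(y)=B\big(\Phi_\tau(x)-\Phi_\tau(y)\big),\qquad x\in A.$$
Since $X_\tau=y$, the function $\xi_\tau^\circ$ is a restriction of $B$. Thus $\mathbb P(\tau<\infty,\xi_\tau^\circ\in E)\le p$, and Lemma 7 applies. □

### 6.4. Proof of Theorem 2

Put $\delta=Te^{-2k}$ and let $q\ge1$. Call a function $\omega$ on an interval $J$ *good* if:

- its oscillation on each subinterval of length at most $\delta$ is at most $C_1\sqrt{q\delta}$;
- $\mathcal N(\omega(v+\cdot))\le\mathbb E\mathcal N(B)+C_1\sqrt q$ whenever $[v,v+T]\subset J$.

For a suitable numerical $C_1$, the restriction of $B$ to $[-2T,2T]$ is good with probability at least $1-Ce^{2k-q}$. To see this, bound the oscillations on $[-3T,3T]$ by the reflection principle and a union bound. Next apply (T5) at the $O(e^{2k})$ relevant points $v\in\delta\mathbb Z$. Replacing $v$ by its nearest grid point changes the seminorm by at most $Ce^kT^{-1/2}\sqrt{q\delta}=C\sqrt q$.

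Let $E$ be the set of functions that are not good and whose domain has length at most $2T$. Restrictions of good functions are good. As $p\log^2(e/p)\le C\sqrt p$, Theorem 1 gives
$$\mathbb P(\xi_\zeta^\circ\in E)\le Ce^{k-q/2} \tag{8}$$
for every starting point and every exponential time $\zeta$.

Let $\vartheta$ be an independent exponential variable with mean $\delta/(x+1)$, and put $T'=T+\vartheta$. Then $\mathbb P(\vartheta>\delta)=e^{-x-1}$. The density of $T'$ is at most $(x+1)e^{2k+1}$ times the exponential density with mean $T$. Hence (8) holds at $T'$, with this extra factor. By the Markov property, (8) also applies to the path $(X_{T+t})_{t\le\vartheta}$, whose warped noise we denote by $\bar\xi$.

Take $q=C_2(k+x)$ with $C_2$ large. With probability at least $1-e^{-x}$, we have $\vartheta\le\delta$, and both $\xi_{T'}$ and $\bar\xi$ are good. On this event, for all $y$,
$$0\le\Phi_{T'}(y)-\Phi_T(y)\le\delta,\qquad|M_{T'}(y)-M_T(y)|\le\|\bar\xi\|_\infty\le C_1\sqrt{q\delta}.$$
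It follows that $\sup_{[0,T]}|\xi_T-\xi_{T'}|\le2C_1\sqrt{q\delta}$. Therefore $\mathcal N(\xi_T)\le\mathbb E\mathcal N(B)+3C_1\sqrt q$. □

### 6.5. Proof of Theorem 3

Once the noise is bounded, the arguments are those of Goldenshluger and Lepski (2011) and Birgé and Massart (2001). They are deterministic, so the dependence between $g$ and $\xi$ plays no role.

*6.5.1. Proof of (4).* For $h=T/j$, let $\mathcal N_h(\omega)=\|\int_0^TK_h(\cdot-v)\,d\omega(v)\|$. Young's inequality and integration by parts give
$$\mathcal N_h(\omega)\le\|K\|_1\|\omega'\|,\qquad\mathcal N_h(\omega)\le C_K\,jT^{-1/2}\|\omega\|_\infty .$$
Moreover $\mathbb E\mathcal N_h^2(B)=\|K\|^2j$. Apply Theorem 2 to $\mathcal N_h/\|K\|_1$, with $x+2\log(2j)$ in place of $x$, and sum over $j$. With probability at least $1-e^{-x}$, for all $j$,
$$\mathcal N_h^2(\xi)\le\tfrac32\|K\|^2j+C_K(\log(2j)+x)\le2\|K\|^2j+C_K(1+x). \tag{9}$$

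On this event, since
$$\|K_{h'}\star\hat g_h-\hat g_{h'}\|\le\|K\|_1\|g-K_h\star g\|+(1+\|K\|_1)\mathcal N_{h'}(\xi),$$
we have $\Delta(h)\le2\|K\|_1^2\|g-K_h\star g\|^2+C_K(1+x)$. In particular $\hat h$ exists. The identity $K_{\hat h}\star\hat g_h=K_h\star\hat g_{\hat h}$ and the definition of $\hat h$ yield
$$\|\hat g_{\hat h}-g\|^2\le6\big(\Delta(h)+\operatorname{pen}(h)\big)+3\|\hat g_h-g\|^2 .$$
We conclude with (9) and (3).

*6.5.2. Proof of (5).* Let $\mathcal N_m(\omega)=\sup\{\int f\,d\omega:f\in\mathcal S_m,\|f\|=1\}$. Then $\mathcal N_m(\omega)\le\|\omega'\|$ and $\mathbb E\mathcal N_m^2(B)=D_m$.

Each cell $J$ of $m$ has length at least $T2^{-|m|}$. A polynomial $f$ of degree at most $r$ satisfies $\sup_J|f|\le(r+1)|J|^{-1/2}\|f\mathbf 1_J\|$, and the total variation of $f\mathbf 1_J$ is at most $2(r+1)\sup_J|f|$. Consequently,
$$\mathcal N_m(\omega)\le2(r+1)^2\,2^{|m|/2}|m|^{1/2}\,T^{-1/2}\|\omega\|_\infty\le e^{2D_m}T^{-1/2}\|\omega\|_\infty .$$

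There are at most $4^j$ partitions with $j$ cells. Apply Theorem 2 with $x+3|m|$ in place of $x$. For a numerical $c_0$, with probability at least $1-e^{-x}$,
$$\mathcal N_m^2(\xi)\le c_0(D_m+x)\quad\text{for all }m.$$
Set $\kappa=4c_0$. On this event the criterion tends to infinity with $D_m$, so its minimum is attained.

The common refinement of $m$ and $\tilde m$ has at most $|m|+|\tilde m|$ cells. Hence, for $f\in\mathcal S_m$,
$$\begin{aligned}\|\tilde g-g\|^2&\le\|f-g\|^2+2\int(\tilde g-f)\,d\xi+\kappa(D_m-D_{\tilde m})\\&\le\|f-g\|^2+\tfrac14\|\tilde g-f\|^2+2\kappa D_m+\kappa x .\end{aligned}$$
It remains to use $\|\tilde g-f\|^2\le2\|\tilde g-g\|^2+2\|f-g\|^2$. □

### 6.6. Proof of Theorem 4

Write $n=(V^2T)^{1/(2\beta+1)}\ge1$.

*6.6.1. Upper bound.* Subtract $\int_0^ub_0\circ\Phi_T^{-1}$ from $Z(u)$, compute $\tilde b$ with $r=0$, and add $b_0$. The noise is unchanged, so (5) holds with $g=(b-b_0)\circ\Phi_T^{-1}$. Because $\Phi_T^{-1}$ is increasing, $g$ satisfies the variation bound defining $\mathcal V_\beta(V)$.

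Following Birman and Solomyak (1967), bisect a cell $J$ whenever $|J|\operatorname{osc}^2(g,J)>1$. The number of bisections at depth $j$ is at most
$$\min\big\{2^j,(V^2T2^{-j})^{1/(2\beta)}\big\}=\min\big\{2^j,\ n(n2^{-j})^{1/(2\beta)}\big\}.$$
Summing over $j$ gives a partition with at most $1+6n$ cells. Each cell contributes at most $1$ to the squared bias. Integrating the deviation bound (5) gives a risk at most $Cn$.

*6.6.2. Lower bound: the perturbations.* We must perturb $b_0$ on many cells without substantially changing the time spent in each of them.

Let $\lambda=M/T$, where $M\ge1$ is a numerical constant chosen below, and let $\zeta$ be exponential with rate $\lambda$. For the drift $b_0$, take the functions $u_\pm,\Gamma,\eta$ of (T4), and put $p=u_+/(u_++u_-)$. The Riccati equations in (T4) give an identity in which the drift does not appear:
$$p'=\lambda\Gamma-u_+(1-p). \tag{10}$$

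By reflection, assume that $\mathbb P(X_\zeta\ge x_0)\ge1/2$. Choose $x_1$ with $\mathbb P(X_\zeta\ge x_1)=1/4$. Then $\eta\ge1/4$ on $[x_0,x_1]$, and $\lambda\int_{x_0}^{x_1}\Gamma\ge1/4$. Let $x_*$ divide this integral into equal halves.

Choose an interval $I\subset[x_0,x_1]$ with $\lambda\int_I\Gamma=1/100$. Its left endpoint is $x_*$ if $p(x_*)\le1/2$. Otherwise its right endpoint is $x_*$. Divide $I$ into $N=\lceil n\rceil$ cells $J_k$ with equal $\Gamma$-integrals. Put
$$\varepsilon=\frac1{40\sqrt M},\qquad\alpha=\varepsilon\sqrt{\lambda N}.$$
Let $\varphi_k$ equal $\alpha$ on the left half of $J_k$, $-\alpha$ on its right half, and zero elsewhere. Halves are taken for Lebesgue measure.

For $\sigma\in\{-1,1\}^N$, set $b_\sigma=b_0+\sum_k\sigma_k\varphi_k$. The perturbation has at most $2N+1$ jumps and oscillation $2\alpha$. Since $2\alpha(2N+1)^\beta\le17\varepsilon\sqrt M\,V\le V$, it belongs to $\mathcal V_\beta(V)$.

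*6.6.3. Stability of the dynamics.* Mark the quantities attached to $b_\sigma$ with a bar. We claim that, for every $\sigma$,
$$\Gamma/3\le\bar\Gamma\le3\Gamma\quad\text{and}\quad\bar\eta\ge e^{-2}/4\qquad\text{on }I. \tag{11}$$

Suppose first that $p(x_*)\le1/2$. By (10), $p\le0.51$ on $I$, so $1/\Gamma\le2u_-$ there. For an interval $J$ contained in one cell, the Cauchy–Schwarz inequality gives $|J|^2\le(50\lambda N)^{-1}\int_Ju_-$. The perturbation integrates to zero over whole cells. Hence, for every interval $I'\subset I$,
$$\Big|\int_{I'}(b_\sigma-b_0)\Big|\le\varepsilon\Big(\int_{I'}u_-\Big)^{1/2}. \tag{12}$$

The function $\varrho=\log(\bar u_-/u_-)$ vanishes at the right endpoint of $I$, and satisfies
$$\varrho'=-2(b_\sigma-b_0)+\frac{2\lambda}{u_-}(1-e^{-\varrho})+u_-(e^\varrho-1).$$
Suppose that $|\varrho(y_1)|\ge4\varepsilon$ for some $y_1\in I$. Let $y_2>y_1$ be the first point with $|\varrho(y_2)|=2\varepsilon$. On $[y_1,y_2]$ the last two terms have the sign of $\varrho$, and $|e^\varrho-1|\ge\varepsilon$. With $\mu=\int_{y_1}^{y_2}u_-$, integration and (12) give
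$$2\varepsilon\le2\varepsilon\sqrt\mu-\varepsilon\mu\le\varepsilon,$$
which is impossible. Thus $|\varrho|\le4\varepsilon\le0.1$ on $I$.

It follows that $\bar\Gamma\le2/\bar u_-\le3\Gamma$. Since $\bar u_+(x_*)=u_+(x_*)$, we also have $\bar p(x_*)\le0.53$. Then (10) gives $\bar p\le0.6$ on $I$. Therefore $\bar\Gamma=2(1-\bar p)/\bar u_-\ge\Gamma/3$. Integrating (10),
$$0.4\int_I\bar u_+\le\lambda\int_I\bar\Gamma+\bar p(x_*)\le0.6 .$$
Together with $\bar\eta(x_*)=\eta(x_*)\ge1/4$, this proves (11).

If $p(x_*)>1/2$, the mirror argument gives the same bounds on $\bar\Gamma$, and $|\log(\bar u_+/u_+)|\le0.1$ on $I$. As $\bar u_+=u_+$ to the left of $I$, we get $\bar\eta\ge\eta^2\ge1/16$ on $I$. So (11) holds in both cases.

*6.6.4. The Bayes risk.* Let $O_k(t)$ be the time spent in $J_k$ before $t$. Under $b_\sigma$, (11) and the Markov property give
$$\mathbb E\,O_k(\zeta)=\int_{J_k}\bar\eta\,\bar\Gamma\ge\frac c{\lambda N},\qquad\mathbb E\,O_k^2(\zeta)\le2\Big(\int_{J_k}\bar\Gamma\Big)^2\le\frac C{(\lambda N)^2}.$$
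By the Paley–Zygmund inequality, $O_k(\zeta)\ge c/(\lambda N)$ with probability at least a numerical $p_0>0$. None of these constants depends on $M$.

Now fix $M$ so that $\mathbb P(\zeta>T)=e^{-M}\le p_0/4$. We have $\mathbb EO_k(T)\le e^M\mathbb EO_k(\zeta)$. By Markov's inequality,
$$G_k:=\|\varphi_k\|_T^2=\alpha^2O_k(T)\in[c,C]$$
with probability at least $p_0/2$. Set
$$S_k=\int_0^T\varphi_k(X_t)\,(dX_t-b_0(X_t)dt)=\sigma_kG_k+\int_0^T\varphi_k(X_t)\,dW_t .$$
The last integral has bracket $G_k$. By the exponential martingale inequality, the event $\{G_k\ge c,\ |S_k|\le C\}$ has probability at least $p_0/4$, after enlarging $C$.

The likelihood of $b_\sigma$ relative to $b_0$ is $\prod_k\exp(\sigma_kS_k-G_k/2)$. Under the uniform prior on $\sigma$, the posterior variance of $\sigma_k$ is therefore $\cosh^{-2}S_k$. The norm $\|\cdot\|_T$ is determined by the data, so the posterior mean is a Bayes estimator. Its risk is
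$$\sum_{k=1}^N\mathbb E\big[G_k\cosh^{-2}S_k\big]\ge cN. \qquad\square$$

### 6.7. Proof of Theorem 5

For a random variable $Y$, write $\|Y\|_{(p)}=(\mathbb E|Y|^p)^{1/p}$. In the next two lemmas, $\mathcal S$ is a space of step functions of dimension at most $D$. Stochastic integrals of such functions have a pathwise meaning, with $\rho_i\,d\rho_i=\frac12d(\rho_i^2-x)$.

**Lemma 8.** *Let $d\in\{2,4\}$, and let $\rho$ be a continuous Gaussian process on $[0,a]$ with $d$ independent and identically distributed coordinates. Suppose that its law is at most $e^\gamma$ times the law of a Brownian motion started at a fixed point. Then*
$$\bigg\|\sup_{f\in\mathcal S}\frac{(\int f\,\rho\cdot d\rho)^2}{\int f^2|\rho|^2}\bigg\|_{(2)}\le C(D+\gamma).$$

**Lemma 9.** *Let $\Lambda$ be a squared Bessel process of dimension $0$, with any starting point. Then*
$$\bigg\|\sup_{f\in\mathcal S}\frac{(\frac12\int f\,d\Lambda)^2}{\int f^2\Lambda}\bigg\|_{(3/2)}\le CD.$$

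Fix $\tau=\tau_\ell^y$. We first show that
$$\big\|\chi_\tau^2\mathbf 1_{\tau<\infty}\big\|_{(3/2)}\le CD. \tag{13}$$
The statistic has the form $\sup_\theta(2\theta^\top S-\theta^\top G\theta)$, where $S$ is the vector of stochastic integrals of a spanning family and $G$ is its Gram matrix. This expression is lower semicontinuous in $(S,G)$. By Fatou's lemma, we may restrict the family to a compact subinterval of $A$, apply (7), and replace the functions $\tilde f$ by step functions.

Split the integrals in (7) into three parts: $\Lambda^-$, then $\Lambda^+$ on $[0,a]$, then $\Lambda^+$ on $[a,\infty)$. A supremum of sums is at most the sum of the suprema. Lemma 9 bounds the first part, and also the third after conditioning on $\Lambda_a^+$. On $[0,a]$ we may write $\Lambda^+=|\rho|^2$, where $\rho$ is a planar Brownian motion with equal initial coordinates. Then $dN^+=\rho\cdot d\rho$, and Lemma 8 applies with $\gamma=0$. This proves (13).

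By Markov's inequality and Lemma 7,
$$\mathbb P(\chi_\zeta^2>xD)\le Cx^{-3/2}\log^2(ex),\qquad x\ge1.$$
Hence $\mathbb E\chi_\zeta^2\le CD$. The uniform density on $[0,T]$ is at most $e$ times the exponential density with mean $T$. This proves (i) for each starting point, and thus for every initial law.

For (ii), let $e(y,t)$ be the expectation of $\chi_t^2$ for the process started at $y$. Splitting the path at time $t$ gives $\mathbb E\chi_T^2\le\mathbb E\chi_t^2+\mathbb E\,e(X_t,T-t)$. Average over $t\in[T/2,T]$ and use (i):
$$\mathbb E\chi_T^2\le CD+\int_A\frac2T\int_0^{T/2}e(y,r)\,dr\,\nu(dy)\le C(1+\nu(A))D .$$
Finally, $\nu(A)\ge1$. □

### 6.8. Proof of Lemma 8

We use the method of mixtures (de la Peña et al. 2009), with a prior built from another coordinate of $\rho$. Let $\mathbf f$ be the column vector of a basis of $\mathcal S$ in $L^2(0,a)$, and set
$$S_i=\int\mathbf f\rho_i\,d\rho_i,\qquad G_i=\int\mathbf f\mathbf f^\top\rho_i^2 .$$
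Each $G_i$ is almost surely positive definite. For each $i$, choose an index $j\ne i$. The supremum in the lemma is at most $d\sum_iS_i^\top(G_i+G_j)^{-1}S_i$.

Under the Brownian law, condition on $\rho_j$ and integrate $\exp(\theta^\top S_i-\frac12\theta^\top G_i\theta)$ against the centred Gaussian law with covariance $G_j^{-1}$. The resulting variable $\mathcal M$ has mean at most $1$, and
$$S_i^\top(G_i+G_j)^{-1}S_i=2\log\mathcal M+\log\frac{\det(G_i+G_j)}{\det G_j}.$$
Under the law of $\rho$, its mean is at most $e^\gamma$. Hence $\|(\log\mathcal M)_+\|_{(2)}\le\gamma+\sqrt2$.

Put $w(x)=\mathbb E\rho_i^2(x)$ and $H=\int\mathbf f\mathbf f^\top w$. The deterministic measure $\mu(dx)=\mathbf f^\top H^{-1}\mathbf f\,w\,dx$ has mass at most $D$. We have
$$\log\frac{\det(G_i+G_j)}{\det H}\le\int\frac{\rho_i^2+\rho_j^2}{w}\,d\mu,\qquad\log\frac{\det G_j}{\det H}\ge\int\log\frac{\rho_j^2}w\,d\mu .$$
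The first bound is $\log\det\le\operatorname{tr}$. For the second, choose a basis $(e_k)$ that is orthonormal for $w\,dx$ and orthogonal for $\rho_j^2dx$. Apply Jensen's inequality to each probability measure $e_k^2w\,dx$; these measures sum to $\mu$.

Every Gaussian variable $Y$ with $\mathbb EY^2=1$, centred or not, satisfies
$$\mathbb P(|Y|\le\varepsilon)\le C\varepsilon,\qquad\varepsilon>0. \tag{14}$$
Therefore $\|Y^2\|_{(2)}+\|\log Y^2\|_{(2)}\le C$. By Minkowski's inequality, both integrals have $L^2$-norm at most $CD$. □

### 6.9. Proof of Lemma 9

The case $\Lambda_0=0$ is trivial, and otherwise scaling allows us to take $\Lambda_0=2$. Let $z_*$ be the absorption point. Conditionally on $z_*=z$, (T3) gives $\Lambda=|\rho|^2$, where $\rho$ is a Brownian bridge of length $z$ from $(1,1,1,1)/\sqrt2$ to $0$. Until the last step, all expectations are conditional on $z_*=z$.

Applying (14) to the four independent coordinates gives
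$$\|1/\Lambda_x\|_{(3/2)}\le\frac C{\mathbb E\Lambda_x},\qquad\mathbb E\Lambda_x=2(1-x/z)^2+4x(1-x/z). \tag{15}$$

Let $v=v(z)$ be the integer power of $2$ in $(z/4,z/2]$. By the Cauchy–Schwarz inequality, the statistic is at most the sum of its versions on $[0,v]$ and $[v,z]$. We read the bridge forwards on the first interval and backwards on the second.

Each interval has length at most $3z/4$. By the formula for the Gaussian transition density, each of the two processes has a law bounded by $16e^{1/z}$ times a Brownian law. In the chosen direction, $\frac12d\Lambda=\rho\cdot d\rho+2\,dx$. Lemma 8 bounds the contributions of $\rho\cdot d\rho$ by $C(D+1/z)$. It remains to bound
$$\sup_{f\in\mathcal S}\frac{(\int f)^2}{\int f^2\Lambda} \tag{16}$$
on each interval.

On $[0,v]$, (16) is at most $\int_0^vdx/\Lambda_x$. By (15), its $L^{3/2}$-norm is at most $C\log(1+z)$.

On $[v,z]$, let $R(z)$ be the quantity of Proposition 6, with origin $v$. By the Riesz representation theorem, there is a deterministic $f_*\in\mathcal S$ such that
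$$\int_v^zf=\int_v^z(z-x)ff_*\,dx\quad(f\in\mathcal S),\qquad\int_v^z(z-x)f_*^2\,dx=R(z).$$
Thus (16) is at most $\int_v^z(z-x)^2f_*^2\Lambda_x^{-1}dx$. Here $\mathbb E\Lambda_x\ge z-x$, so (15) bounds its $L^{3/2}$-norm by $CR(z)$.

The conditional $L^{3/2}$-norm of the statistic is therefore at most
$$C\big(D+1/z+\log(1+z)+R(z)\big).$$
We now integrate over $z_*$, whose density is $z^{-2}e^{-1/z}\le1\wedge z^{-2}$. The variables $1/z_*$ and $\log(1+z_*)$ have finite second moments. The origin $v$ is constant for $z\in[2v,4v)$, so Proposition 6 gives $\int_{2v}^{4v}R^2\le48D^2v$. Hence
$$\mathbb ER^2(z_*)\le48D^2\sum_{v\in2^{\mathbb Z}}v\,\big(1\wedge(2v)^{-2}\big)\le CD^2. \qquad\square$$

### 6.10. Proof of Proposition 6

Let $\mathbf f$ be a column vector of $D$ functions spanning $\mathcal S$. For $\varepsilon>0$, set
$$F(z)=\int_0^z\mathbf f,\qquad G(z)=\varepsilon I+\int_0^z\mathbf f\mathbf f^\top,\qquad H(z)=\varepsilon I+\int_0^zG .$$
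Then $R_\varepsilon=F^\top H^{-1}F$ increases to $R$ as $\varepsilon\downarrow0$. Define
$$U(z)=\max_{P=P^\top}\big\{2F^\top PF-2\operatorname{tr}(PGPH)\big\}.$$
We have $U\ge0$ and $U(0)=0$. The unique maximizer solves $GPH+HPG=FF^\top$, and depends smoothly on $(F,G,H)$. So $U$ is absolutely continuous and, almost everywhere,
$$U'=4(P\mathbf f)^\top F-2(P\mathbf f)^\top H(P\mathbf f)-2\operatorname{tr}(PGPG).$$
Completing the square bounds the sum of the first two terms by $2R_\varepsilon$.

At a given $z$, change the basis so that $H=I$ and $G=\operatorname{diag}(\kappa_1,\dots,\kappa_D)$. This leaves $R_\varepsilon$ and the trace unchanged. Then $P_{jk}=F_jF_k/(\kappa_j+\kappa_k)$, and
$$\operatorname{tr}(PGPG)=\sum_{j,k}F_j^2F_k^2\frac{\kappa_j\kappa_k}{(\kappa_j+\kappa_k)^2}\ge\frac14\sum_jF_j^4\ge\frac{R_\varepsilon^2}{4D}.$$
Thus $U'\le2R_\varepsilon-R_\varepsilon^2/(2D)$. Integrating,
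$$\int_0^aR_\varepsilon^2\le4D\int_0^aR_\varepsilon\le4D\Big(a\int_0^aR_\varepsilon^2\Big)^{1/2}.$$
The result follows by monotone convergence. □

### 6.11. Useful tools

**(T1) Occupation formula** (Revuz and Yor 1999, Chapter VI). Almost surely, for all Borel $\phi\ge0$,
$$\int_0^\infty\phi(t)\,dt=\int_A\int_0^\infty\phi(\tau_\ell^y)\mathbf 1_{\tau_\ell^y<\infty}\,d\ell\,dy .$$

**(T2) Ray–Knight theorems** (Revuz and Yor 1999, Chapter XI). A squared Bessel process of dimension $d$ solves $d\Lambda_z=d\cdot dz+2\sqrt{\Lambda_z}\,dB_z$. Start a Brownian motion at $a\ge0$, and stop it when its local time at $0$ exceeds $\ell$. Its local times $(\Lambda_z^+)_{z\ge0}$ at $z$ and $(\Lambda_z^-)_{z\ge0}$ at $-z$ are independent squared Bessel processes started at $\ell$. The first has dimension $2$ on $[0,a]$ and dimension $0$ afterwards. The second has dimension $0$. This combines the two Ray–Knight theorems, by splitting at the first visit to $0$ and using additivity.

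**(T3) Absorption** (Pitman and Yor 1982). A squared Bessel process of dimension $0$ started at $\ell$ is absorbed at a point $z_*$ with $\mathbb P(z_*\le z)=e^{-\ell/(2z)}$. Given $z_*=z$, it has the law of the squared norm of a four-dimensional Brownian bridge of length $z$, from a point of squared norm $\ell$ to $0$.

**(T4) Green function** (Borodin and Salminen 2002, Chapter II). Let $\psi_+$ and $\psi_-$ be the increasing and decreasing fundamental solutions of $\frac12\psi''+b\psi'=\lambda\psi$. The positive functions $u_\pm=\pm\psi_\pm'/\psi_\pm$ satisfy, almost everywhere,
$$u_+'=2\lambda-2bu_+-u_+^2,\qquad u_-'=-2\lambda-2bu_-+u_-^2 .$$
The value $u_+(y)$ depends only on the drift to the left of $y$, and $u_-(y)$ only on the drift to its right. Put $\Gamma=2/(u_++u_-)$. If $\zeta$ is independent and exponential with rate $\lambda$, then $\mathbb EL_\zeta^y=\eta(y)\Gamma(y)$, where $\eta(y)=\mathbb P(T_y<\zeta)$. The density of $X_\zeta$ is $\lambda\eta\Gamma$. For $y\ge x_0$, $\eta(y)=\exp(-\int_{x_0}^yu_+)$.

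**(T5) Gaussian concentration** (Ledoux 2001). If $\mathcal N$ is a continuous seminorm on $C[0,T]$ with $\mathcal N(\omega)\le\|\omega'\|$ for absolutely continuous $\omega$, then $\mathbb P(\mathcal N(B)>\mathbb E\mathcal N(B)+\sqrt{2q})\le e^{-q}$ for all $q\ge0$.
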